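# The limits of instance-optimality for unbiased mechanisms in differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi and Duchi call a private mechanism unbiased if a ball around the true value is at least as likely as an equal ball around any other possible value. They lower bound the error of such mechanisms by the modulus of continuity. We determine how far this bound can be improved, for pure $\varepsilon$-differential privacy with $\varepsilon\le1$, Euclidean error, and bounded $\mathbb R^d$-valued functions that satisfy a growth condition at every dataset.

We prove a lower bound that can be larger by a factor of order $\sqrt d/\varepsilon$. For fixed $\varepsilon$, it equals $\sqrt d$ times a smoothed local $\frac12$-Hölder constant. For fixed $\varepsilon$ it is also tight at every dataset, up to a factor $O(\sqrt{\log 2d})$ and a constant factor in the privacy parameter. On datasets of size $n$, a single exactly unbiased mechanism attains it everywhere up to $O(\sqrt{\log 2nd})$. Some dependence on $n$ is necessary: when $n$ is unrestricted, the best instance-optimality ratio within the unbiased class is $\min\{\sqrt d,\,d^{1/4}/\sqrt\varepsilon\}$, up to a factor $O(\sqrt{\log(2d/\varepsilon)})$. We make no claim of computational efficiency.

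## 1 Introduction

We ask how accurately an unbiased, differentially private mechanism can estimate a vector-valued function on a given dataset. A mechanism that ignores its input is perfect on one instance, so instance-wise optimality only makes sense against a restricted class. Unbiased procedures are the classical choice.

Asi and Duchi [1] introduce a notion of unbiasedness suited to high dimensions. Under a growth condition, they show that every unbiased mechanism has error at least of order $\omega_f(x;d/\varepsilon)$, the largest change in $f$ that $d/\varepsilon$ users can cause. Their exact inverse sensitivity mechanism nearly matches this bound, but it need not be unbiased. Their approximate mechanism is unbiased, but its guarantee is a sum of about $d\log n/\varepsilon$ local sensitivities. It is known to be near-optimal only when this sum is comparable to the modulus.

The best error of an unbiased mechanism is therefore undetermined whenever the modulus grows sublinearly in the number of changed users. We show that both bounds can be off by a polynomial in $d$, and we identify the quantity that replaces them. We also determine how well one unbiased mechanism can compete with all others at once.

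### 1.1 Preliminaries

Throughout, $f:\mathcal X^n\to\mathbb R^d$ is bounded and non-constant, $\|\cdot\|$ is the Euclidean norm, $d_H$ is the Hamming distance, and $0<\varepsilon\le1$. A mechanism $M$ is $\varepsilon$-DP if $\mathbb P(M(x)\in E)\le e^\varepsilon\,\mathbb P(M(x')\in E)$ for all measurable $E$ whenever $d_H(x,x')\le1$. Its *risk* at $x$ is $\mathbb E\|M(x)-f(x)\|$.

**Definition 1.1** ([1, Definition 3.1]). *$M$ is* unbiased *if for all $x,x'\in\mathcal X^n$ and $\rho>0$,*
$$\mathbb P(\|M(x)-f(x)\|\le\rho)\ge\mathbb P(\|M(x)-f(x')\|\le\rho).$$

Our benchmark $\mathcal U_\varepsilon(x)$ is the infimum of the risk at $x$ over all unbiased $\varepsilon$-DP mechanisms.

Let $W_f(x;k)=\{f(y):d_H(x,y)\le k\}$ and $\omega_f(x;k)=\sup_{v\in W_f(x;k)}\|v-f(x)\|$. We say that $f$ has *$\kappa$-growth* if, for all $x$ and $k$, the set $W_f(x;k)$ contains a ball of radius $\kappa\,\omega_f(x;k)$. This is the hypothesis of [1, Theorem 3], except that we allow any center. Under that hypothesis, their lower bound is
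$$\mathcal U_\varepsilon(x)\ge\frac\kappa8\max_k e^{-2k\varepsilon/d}\,\omega_f(x;k).\tag{1}$$

Our bounds use the quantities
$$S_k^\beta(x)=\sup_y e^{-\beta d_H(x,y)}\omega_f(y;k),\qquad H^\beta(x)=\sup_{k\ge1}e^{-\beta k}\frac{S^\beta_k(x)}{\sqrt k}.$$
Here $S^\beta:=S_1^\beta$ is the smooth sensitivity [17]. We call $H^\beta$ the *Hölder sensitivity*. Each changes by a factor of at most $e^\beta$ between neighboring datasets.

**Notation** We fix
$$\beta=\frac{\varepsilon}{200d},\qquad \beta'=\frac{200\varepsilon}{d},\qquad N=\frac1\beta,\qquad L=\log N.$$
The letters $c,C$ denote positive universal constants that may change from line to line. The vector $\theta$ is uniform on the unit sphere.

### 1.2 Contributions

**A sharper lower bound** Under $\kappa$-growth, Theorem 3 shows
$$\mathcal U_\varepsilon(x)\ge c\kappa\sqrt d\left(\frac{S^{\beta'}(x)}{\varepsilon}+\frac{H^{\beta'}(x)}{\sqrt\varepsilon}\right).$$
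Local sensitivities enter [1] as a computational substitute for the modulus. This bound shows that unbiased mechanisms must pay for them regardless of computation.

**Matching mechanisms** For every bounded $f$, Theorem 1 gives $\mathcal U_\varepsilon(x)\le C\sqrt{dL}\,H^\beta(x)/\varepsilon$. For fixed $\varepsilon$ and $\kappa$, this matches the lower bound up to $O(\sqrt{\log 2d})$ and a constant factor in the smoothing parameter. For small $\varepsilon$, a gap of order $\sqrt{L/\varepsilon}$ remains for general $f$. The main difficulty is that Definition 1.1 imposes an exact inequality for every radius and center. We meet all of these with a centering lemma based on convexity.

**The best instance-optimality ratio** We give an explicit function, with $n$ large, on which each instance has a good unbiased mechanism but no unbiased mechanism is good on all instances. Together with a second construction, this determines the best ratio valid for all $n$, up to a factor $O(\sqrt L)$ (Corollary 3.1).

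### 1.3 Related work

Optimality against unbiased mechanisms originates in [2] for scalar functions and in [1] for vectors. Later high-dimensional guarantees for inverse sensitivity, such as those in [4], do not require unbiasedness.

The closest later work is by Nikolov and Tang [16]. They study the empirical mean under the constraint $\mathbb EM(x)=f(x)$ and show that Gaussian noise is nearly optimal under concentrated and approximate privacy. Their Hammersley–Chapman–Robbins argument gives a root-mean-square analogue of the case $k=1$, $y=x$ of our Theorem 3. Unbiased mean estimation is also studied in [3, 13]. We treat nonlinear functions under pure privacy, where large groups of users and distant datasets affect the answer.

We borrow several tools. Student's $t$ noise for smooth sensitivity appears in [9]. The recursion in Proposition 2.1 is the sensitivity preprocessing of Cummings and Durfee [10], which we apply to log-densities. Theorem 2 uses McShane's Lipschitz envelopes [15], and envelopes of likelihoods are used to obtain pure privacy in [7, 11]. The averaging step in Theorem 4 resembles the reduction to oblivious noise in [5].

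## 2 Unbiased mechanisms

We first show how to turn a private family of nearly radial densities into an exactly unbiased mechanism. We then construct two such families. Nothing in this section needs a growth condition. Proofs are in Appendix A.

### 2.1 Exact centering

Let $\eta=N^{-C_1}$ for a sufficiently large universal constant $C_1$. Call a closed set $\mathcal G\subset\mathbb R^d$ *large* if it contains all but an $\eta$ fraction of each sphere centered at the origin, and contains every $t$ with $\|t\|\le1/N$ or $\|t\|\ge N$.

**Lemma 2.1.** *Let $\tau:\mathcal X^n\to(0,\infty)$ and $V_x:\mathbb R^d\to(0,\infty)$ satisfy the following.*

*(i) $V_x\le e^{32\beta}V_{x'}$ for neighboring $x,x'$.*

*(ii) For each $x$ there is a large set $\mathcal G$ such that, for all $t$,*
$$\left|\tau(x)^{-2}\,V_x\big(f(x)+\tau(x)t\big)-1-\|t\|^2\right|\le\tfrac1{64}\operatorname{dist}(t,\mathcal G)^2.$$

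*Then there is an unbiased $\varepsilon$-DP mechanism with risk at most $3\tau(x)$ at every $x$. It also satisfies $\mathbb EM(x)=f(x)$.*

The mechanism convexifies and smooths $V_x$, and raises the result to the power $-2d$. It then tilts this density on each sphere around $f(x)$ so that the sphere has its center of mass at $f(x)$. Convexity turns these first-order conditions into the global inequalities of Definition 1.1.

The simplest choice is $\tau=S^\beta/\beta$ and $V_x(t)=\tau(x)^2+\|t-f(x)\|^2$, with $\mathcal G=\mathbb R^d$. It recovers the familiar smooth sensitivity guarantee
$$\mathbb E\|M(x)-f(x)\|\le C\,d\,S^\beta(x)/\varepsilon.\tag{2}$$

### 2.2 Calibrating to the Hölder sensitivity

Fix a public reference dataset $x^0$. Let $[x^0,x]$ be the finite set of datasets obtained from $x$ by resetting some entries to their values in $x^0$.

**Proposition 2.1.** *Let $a=10^{-3}$ and write $k=d_H(x,y)$. Suppose $\tau:\mathcal X^n\to(0,\infty)$ satisfies the following.*

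*(T1) $\tau(x)\le e^{2\beta}\tau(x')$ for neighboring $x,x'$.*

*(T2) $\|f(y)-f(x)\|\le a\,\tau(x)\,e^{\beta k}\min\{\beta k\sqrt d,\sqrt{\beta k}\}$ for all $x,y$.*

*(T3) For each $x$, with probability at least $1-\eta$ over $\theta$, we have $|\langle\theta,f(y)-f(x)\rangle|\le a\beta k\,\tau(x)$ for all $y\in[x^0,x]$ with $4\beta k<1$.*

*Then there is an unbiased $\varepsilon$-DP mechanism with risk at most $3\tau(x)$ at every $x$.*

The gain over (2) comes from (T3), which concerns a typical direction and not the worst one. A union bound gives the following theorem.

**Theorem 1.** *For every bounded $f$ and every $x^0$, there is an unbiased $\varepsilon$-DP mechanism such that for all $x$,*
$$\mathbb E\|M(x)-f(x)\|\le C\,\frac{\sqrt{d\log(N+d_H(x,x^0))}}{\varepsilon}\,H^\beta(x).$$
*In particular, $\mathcal U_\varepsilon(x)\le C\sqrt{dL}\,H^\beta(x)/\varepsilon$.*

### 2.3 A guarantee independent of the sample size

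Far from $x^0$, the logarithm in Theorem 1 can be as large as $\log(N+n)$. Our second mechanism uses no reference dataset.

**Theorem 2.** *For every bounded $f$ and integer $k\ge1$, there is an unbiased $\varepsilon$-DP mechanism such that for all $x$,*
$$\mathbb E\|M(x)-f(x)\|\le C\left(\frac dk+\sqrt{dL}\right)\frac{S_k^\beta(x)}{\varepsilon}.$$

## 3 Instance-specific lower bounds

The packing argument behind (1) compares the masses of balls. We use in addition that the mass of a ball is stationary in its center at the true value. Proofs are in Appendix B.

**Theorem 3.** *Let $M$ be unbiased and $\varepsilon$-DP. If $W_f(y;k)$ contains a ball of radius $r$, then for every $x$,*
$$\mathbb E\|M(x)-f(x)\|\ge\frac{c\,r\sqrt d}{\min\{k\varepsilon,\sqrt{k\varepsilon}\}}\,e^{-\beta'(d_H(x,y)+k)}.$$
*Consequently, if $f$ has $\kappa$-growth, then $\mathcal U_\varepsilon(x)\ge c\kappa\sqrt d\,\big(S^{\beta'}(x)/\varepsilon+H^{\beta'}(x)/\sqrt\varepsilon\big)$.*

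At $y=x$ and $k\asymp d/\varepsilon$, this has the same order as the corresponding term of (1). At smaller $k$ it gains a factor of up to $\sqrt d/\varepsilon$. The full gain occurs, for example, when one user can move $f$ anywhere in its range and that range is a ball.

We next show that the benchmarks $\mathcal U_\varepsilon(x)$ cannot always be attained together. Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and define
$$f_\star(x)=\phi\Big(\sum_{i=1}^nx_i\Big),\qquad\phi(z)=z\cdot\min\{1,\,d/\|z\|^2\}.$$
The map $\phi$ is the identity inside the sphere of radius $\sqrt d$, and inversion in that sphere outside it.

**Theorem 4.** *The function $f_\star$ has the following properties.*

*(a) It has $\frac1{144}$-growth.*

*(b) For all $n$ and $x$, $\;\mathcal U_\varepsilon(x)\le C\big(\sqrt{dL}/\varepsilon+d^{3/4}/\sqrt\varepsilon\big)$.*

*(c) If $n$ is large enough in terms of $d$ and $\varepsilon$, every unbiased $\varepsilon$-DP mechanism has risk at least $c\,d/\varepsilon$ at some $x$.*

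As in [2], we allow a constant factor in the privacy parameter when comparing mechanisms. An unbiased $\varepsilon$-DP mechanism has *ratio* $A$ if its risk at every $x$ is at most $A\cdot\mathcal U_{\varepsilon/40000}(x)$.

**Corollary 3.1.** *Every bounded $f$ with $\kappa$-growth has an unbiased $\varepsilon$-DP mechanism with ratio*
$$\frac C\kappa\min\left\{\sqrt d,\ \ d^{1/4}\sqrt{\frac L\varepsilon},\ \ \sqrt{\frac{\log(N+n)}{\varepsilon}}\right\}.$$
*For $f_\star$ and large enough $n$, no such mechanism has ratio below $c\min\{\sqrt{d/L},\,d^{1/4}/\sqrt\varepsilon\}$.*

**Proof** At privacy level $\varepsilon/40000$, the smoothing parameter in Theorem 3 equals $\beta$. Compare that lower bound with (2), Theorem 2 and Theorem 1 in turn. In Theorem 2 take $k=\lceil\sqrt d\rceil$, so that $S_k^\beta\le Cd^{1/4}H^\beta$. The second claim follows from Theorem 4(c) at level $\varepsilon$ and Theorem 4(b) at level $\varepsilon/40000$. □

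The lower bound persists, with a different $c$, if $40000$ is replaced by any other constant that is at least $1$.

## 4 Applications

### 4.1 Mean estimation in high dimensions

Let $f$ be the mean of $n$ points in the unit ball, with $n\varepsilon\le d$. Unbiasedness is useful in this regime when many noisy releases are averaged, as with minibatch gradients. The bound (1) is at most a constant, while Euclidean $K$-norm noise [12] has risk of order $d/(n\varepsilon)$. The correct answer is the geometric mean of the two.

**Proposition 4.1.** *If $L\le n\varepsilon\le d$, then $\mathcal U_\varepsilon(x)\asymp\sqrt{d/(n\varepsilon)}$ at every $x$. One unbiased $\varepsilon$-DP mechanism attains this order at all $x$.*

### 4.2 Strongly convex minimization

Let $f(x)$ minimize $\frac1n\sum_i\ell(u;x_i)+\psi(u)$ over a convex set. Assume that $\ell$ takes values in $[0,1]$ and that the objective is $\lambda$-strongly convex for every $x$. No Lipschitz assumption is needed.

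Adding the strong convexity inequalities for two datasets gives $\lambda\|f(x)-f(y)\|^2\le2d_H(x,y)/n$. Hence $H^\beta\le\sqrt{2/(\lambda n)}$, and Theorem 1 gives an unbiased mechanism with risk at most
$$\frac C\varepsilon\sqrt{\frac{d\log(N+n)}{\lambda n}}.$$
Calibrating noise to the corresponding one-user sensitivity bound gives risk of order $d/(\varepsilon\sqrt{\lambda n})$.

**Comparison with the approximate inverse sensitivity mechanism** The guarantee for that mechanism in [1] is at least of order $d\,\omega_f(x;1)/\varepsilon$. Theorem 1 can save nearly a factor $\sqrt d$ over it. Under constant growth, Theorem 3 shows that no unbiased mechanism saves more than $O(\sqrt d)$ over $dS^{\beta'}(x)/\varepsilon$. The approximate mechanism remains efficient and can have much lighter tails, whereas our constructions are information-theoretic and have polynomial tails.

# Appendix

We use the following standard facts.

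**(F1) Concentration on the sphere** [14]. If $\mathbb P(\theta\in E)\ge\frac12$, then $\mathbb P(\operatorname{dist}(\theta,E)>u)\le2e^{-du^2/4}$. Hence a $1$-Lipschitz function of $\theta$ deviates from its median by more than $u$ with probability at most $4e^{-du^2/4}$. For an odd function, $0$ is a median.

**(F2) Borell–Brascamp–Lieb** [6, 8]. Let $\varphi:\mathbb R^d\times\mathbb R^d\to(0,\infty]$ be convex, let $p>d$, and suppose $I(u)=\int\varphi(u,w)^{-p}dw$ is finite and positive for all $u$. Then $I^{-1/(p-d)}$ is convex.

**(F3)** $\left|\log(1+\|t-v\|^2)-\log(1+\|t\|^2)\right|\le2\log(1+\|v\|)$. This holds because $\sqrt{1+\|t\|^2}$ is $1$-Lipschitz and at least $1$.

## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

Set $p=2d$. Let $\check V_x$ be the largest convex minorant of $V_x$, and let
$$Q_x(t)=\inf_u\{\check V_x(u)+\|t-u\|^2\}.$$
This Moreau envelope is convex and has a $2$-Lipschitz gradient. Both operations preserve (i), so $Q_x\le e^{32\beta}Q_{x'}$ for neighbors. Both also commute with the change of variables in (ii). We therefore fix $x$, work in the coordinates of (ii), and drop the subscript.

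**Step 1: comparison with a quadratic.** For $g\in\mathcal G$, the functions $1+\|t\|^2\pm\frac1{64}\|t-g\|^2$ are convex, and $\check V$ lies between them. Put $Q_0(t)=1+\|t\|^2/2$. The Moreau envelope of $1+\|t\|^2+b\|t-g\|^2$ is $Q_0(t)+\frac{b}{2(2+b)}\|t-2g\|^2$. Hence
$$|Q(t)-Q_0(t)|\le\tfrac1{128}\operatorname{dist}(t,2\mathcal G)^2\le\tfrac1{64}Q_0(t),\tag{3}$$
where the last step uses $0\in\mathcal G$.

Let $\tilde Q=(1-\beta)Q+\beta Q_0$. It also satisfies (3). Moreover $|\tilde Q/Q-1|\le\beta$, and $\beta I\preceq\nabla^2\tilde Q\preceq2I$ almost everywhere.

**Step 2: the perturbation is small on each sphere.** Let $R=(\tilde Q/Q_0)^{-p}$, which has a locally Lipschitz gradient. By (3), both $R-1$ and $\nabla R$ vanish on $2\mathcal G$. Therefore $\nabla^2R$ vanishes almost everywhere on $2\mathcal G$.

On $\{\|t\|\le2N\}$ we have $\tilde Q\ge\frac12$, $\|\nabla\tilde Q\|\le4N$ and $\|\nabla^2\tilde Q\|\le2$. Thus $\|\nabla R\|+\|\nabla^2R\|\le N^CR$ almost everywhere on this ball. Outside it, $R=1$.

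Fix $\rho>0$, and let $D(\theta)$ be the distance from $\theta$ to the set of unit vectors $\theta'$ with $\rho\theta'\in2\mathcal G$. By (3),
$$R(\rho\theta)\le(1-D^2/64)^{-p}\le e^{dD^2/16}.$$
So (F1) gives $\mathbb ER(\rho\theta)^2\le C$. Since $\mathbb P(\rho\theta\notin2\mathcal G)\le\eta$, Cauchy–Schwarz gives, for almost every $\rho$,
$$\mathbb E\big[(|R-1|+\|\nabla R\|+\|\nabla^2R\|)(\rho\theta)\big]\le N^C\sqrt\eta.\tag{4}$$
Here and in Step 3, $C$ does not depend on $C_1$.

**Step 3: centering each sphere.** Define
$$m(\rho)=\mathbb E[R(\rho\theta)\theta],\qquad\Sigma(\rho)=\mathbb E[R(\rho\theta)\theta\theta^T].$$
The functions $m$ and $\Sigma-I/d$ have Lipschitz derivatives and vanish outside $[2/N,2N]$. By (4), they and their first two derivatives are bounded by $N^C\sqrt\eta$, almost everywhere in the case of the second. For $C_1$ large, $\Sigma\succeq I/(2d)$, and we may define
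$$h(t)=1-\big\langle\Sigma(\|t\|)^{-1}m(\|t\|),\,t/\|t\|\big\rangle,\qquad q=h\,\tilde Q^{-p}=h\,R\,Q_0^{-p}.$$
Then $h-1$ is supported in $\{2/N\le\|t\|\le2N\}$. It and its first two derivatives are bounded by $N^C\sqrt\eta$. By construction,
$$\mathbb E[q(\rho\theta)\,\theta]=0\quad\text{for every }\rho>0.\tag{5}$$

Choose $C_1$ large enough that the following three statements hold:

- $|h-1|\le\beta$;
- every spherical mean of $hR$ lies in $[\frac12,2]$;
- $\nabla^2(h^{-1/p}\tilde Q)\succeq(\beta/2-N^C\sqrt\eta)I\succeq0$ almost everywhere.

The function $q^{-1/p}=h^{-1/p}\tilde Q$ has a locally Lipschitz gradient, so it is convex. The mechanism draws $T$ with density proportional to $q$ and outputs $f(x)+\tau(x)T$.

**Step 4: unbiasedness and risk.** Fix $\rho$ and let $I(u)=\int_{\|w\|\le\rho}q(u+w)\,dw$. Apply (F2) with $\varphi(u,w)=q(u+w)^{-1/p}$ for $\|w\|\le\rho$, and $\varphi=\infty$ otherwise. It shows that $I^{-1/d}$ is convex. The divergence theorem and (5) give $\nabla I(0)=0$. Hence $0$ is a global maximizer of $I$, which is unbiasedness.

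The density proportional to $Q_0^{-p}$ has second moment $2d/(3d-2)\le2$. The bound on spherical means therefore gives $\mathbb E\|T\|^2\le8$, so the risk is at most $3\tau(x)$. Also $\mathbb ET=0$ by (5).

**Step 5: privacy.** Define $q_x(f(x)+\tau(x)t)=\tau(x)^{-2p}q(t)$. Then $q_xQ_x^p$ takes the same values as $h\,(Q/\tilde Q)^p$, and these lie in $[e^{-3p\beta},e^{3p\beta}]$. So $q_x\le e^{38p\beta}q_{x'}$ for neighbors. After normalization, the density ratio is at most $e^{76p\beta}=e^{152d\beta}\le e^\varepsilon$. □

### A.2 Proof of Proposition 2.1

Let $\gamma=8\beta$. For fixed $t$, set $\ell(y)=\log(\tau(y)^2+\|t-f(y)\|^2)$. Write $x^{(i)}$ for $x$ with entry $i$ reset to $x_i^0$.

Define $\Phi(x^0)=\ell(x^0)$. By induction on $d_H(x,x^0)$, let $\Phi(x)$ be the point nearest to $\ell(x)$ in the interval
$$\Big[\max_i\Phi(x^{(i)})-\gamma,\ \min_i\Phi(x^{(i)})+\gamma\Big],$$
where $i$ ranges over the entries with $x_i\ne x_i^0$. This interval is nonempty, because $\Phi(x^{(i)})$ and $\Phi(x^{(j)})$ are both within $\gamma$ of the value obtained by resetting both entries.

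Set $V_x(t)=e^{\Phi(x)}$. Two neighbors coincide after resetting the entry in which they differ. So $|\Phi(x)-\Phi(x')|\le2\gamma$, and condition (i) of Lemma 2.1 holds.

It remains to check (ii). We have $\Phi(x)\le\max\{\ell(x),\max_i\Phi(x^{(i)})-\gamma\}$, and a symmetric lower bound. Induction gives
$$\min_{y\in[x^0,x]}\{\ell(y)+\gamma d_H(x,y)\}\le\Phi(x)\le\max_{y\in[x^0,x]}\{\ell(y)-\gamma d_H(x,y)\}.$$
Normalize so that $f(x)=0$ and $\tau(x)=1$. For $y\in[x^0,x]$, write $v=f(y)$ and $s=4\beta d_H(x,y)$. By (T1), $\tau(y)^2\in[e^{-s},e^s]$. Since $\gamma d_H(x,y)=2s$,
$$\min_ye^{s}(1+\|t-v\|^2)\le V_x(t)\le\max_ye^{-s}(1+\|t-v\|^2).\tag{6}$$

*Terms with $s\ge1$.* By (T2), $\|v\|\le ae^{s/4}\sqrt s/2\le ae^{s/2}\le e^{s/2}-1$. By (F3), these terms are at least $1+\|t\|^2$ on the left of (6), and at most $1+\|t\|^2$ on the right.

*Terms with $s<1$.* Here (T2) gives $\|v\|\le a\min\{s\sqrt d,\sqrt s\}$. Define
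$$\mathcal G=\{g:\ |\langle g,v\rangle|\le as(1+\|g\|^2)\text{ for all }y\in[x^0,x]\text{ with }s<1\}.$$
This set contains every $g$ with $\|g\|\le1/\sqrt d$ or $\|g\|\ge\sqrt d$. By (T3) it contains a $1-\eta$ fraction of every sphere. So it is large.

Write $t=g+w$ with $g\in\mathcal G$. Then
$$\begin{aligned}\big|\|t-v\|^2-\|t\|^2\big|&\le2as(1+2\|t\|^2+2\|w\|^2)+2a\sqrt s\,\|w\|+as\\&\le\tfrac s2(1+\|t\|^2)+5a\|w\|^2.\end{aligned}$$
For $s\in[0,1]$ we have $e^s(1-s/2)\ge1$ and $e^{-s}(1+s/2)\le1$. Substituting in (6) yields
$$|V_x(t)-1-\|t\|^2|\le5ea\|w\|^2\le\|w\|^2/64.$$
This is (ii), and Lemma 2.1 applies. □

### A.3 Proof of Theorem 1

Let $j=d_H(x,x^0)$, and for a large constant $C_2$ set
$$\tau(x)=C_2\sqrt{d\log(N+j)}\,H^\beta(x)/\varepsilon.$$
Both $H^\beta(x)$ and $\sqrt{\log(N+j)}$ change by a factor of at most $e^\beta$ between neighbors. This gives (T1).

By definition, $\|f(y)-f(x)\|\le e^{\beta k}\sqrt k\,H^\beta(x)$. Since $\beta d\le1$, we have $\min\{\beta k\sqrt d,\sqrt{\beta k}\}\ge\beta\sqrt{dk}$. Also $\beta\sqrt d\,\tau(x)\ge C_2H^\beta(x)/200$. These three inequalities give (T2).

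For (T3), at most $j^k$ datasets in $[x^0,x]$ are at distance $k$ from $x$. If $4\beta k<1$, each satisfies $\|f(y)-f(x)\|\le2\sqrt kH^\beta(x)$. By (F1), each violates the required inequality with probability at most
$$4\exp\left(-\frac{d\,a^2\beta^2k\,\tau(x)^2}{16H^\beta(x)^2}\right)\le4(N+j)^{-cC_2^2k}.$$
The union bound over all $k\ge1$ is at most $\eta$ when $C_2$ is large. Proposition 2.1 gives the first claim, and taking $x^0=x$ gives the second. □

### A.4 Proof of Theorem 2

Let $\gamma=8\beta$ and $\tau(x)=C_2(d/k+\sqrt{dL})S_k^\beta(x)/\varepsilon$. For $\sigma>0$, put $\ell_y=\log(\sigma^2+\|t-f(y)\|^2)$ and
$$A_x(t,\sigma)=\tfrac12\sup_y\{\ell_y-\gamma d_H(x,y)\}+\tfrac12\inf_y\{\ell_y+\gamma d_H(x,y)\}.$$
This function is $\gamma$-Lipschitz in $x$ and $2$-Lipschitz in $\log\sigma$. With $\sigma=\tau(x)$, define $\log V_x(t)$ as the point of $[A_x-\gamma,A_x+\gamma]$ nearest to $\ell_x$. For neighbors, $|\log V_x-\log V_{x'}|\le3\gamma+2\beta\le32\beta$. So condition (i) of Lemma 2.1 holds.

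For (ii), normalize $f(x)=0$ and $\tau(x)=1$, and write $w=S_k^\beta(x)$. Then
$$w\le c_2\,\beta\min\{k,\sqrt{d/L}\},\qquad w^2\le c_2^2\,\beta,$$
where $c_2=200/C_2$ is as small as we wish.

Suppose $j=d_H(x,y)>k$. Splitting a shortest path from $x$ to $y$ into at most $2j/k$ pieces of length at most $k$ gives $\|f(y)\|\le(2j/k)we^{\beta j}\le\beta je^{\beta j}$. By (F3), $|\ell_y-\ell_x|\le4\beta j\le\gamma j$. Such $y$ are dominated by $y=x$ in both the supremum and the infimum.

The remaining $y$ have $\|f(y)\|\le w$. Let $J(t)=t/(1+\|t\|^2)$, so that $\|J\|\le\frac12$. Uniformly in $t$,
$$\ell_y-\ell_x=-2\langle J(t),f(y)\rangle+O(w^2).$$
For small $c_2$ it follows that $|A_x-\ell_x-\Delta(J(t))|\le\gamma/4$, where
$$\Delta(\xi)=\tfrac12\sup_y\{-2\langle\xi,f(y)\rangle-\gamma d_H(x,y)\}+\tfrac12\inf_y\{-2\langle\xi,f(y)\rangle+\gamma d_H(x,y)\}$$
and $y$ ranges over $d_H(x,y)\le k$. The function $\Delta$ is odd and $2w$-Lipschitz.

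Let $\mathcal G=\{g:|\Delta(J(g))|\le\gamma/4\}$. By (F1), it misses at most a fraction $4\exp(-d\gamma^2/(64w^2))\le\eta$ of each sphere. If $\|g\|\le1/N$ or $\|g\|\ge N$, then $\|J(g)\|\le\beta$, so $g\in\mathcal G$. Thus $\mathcal G$ is large.

For $g\in\mathcal G$ and any $t$,
$$|\log V_x(t)-\ell_x|=(|A_x-\ell_x|-\gamma)_+\le\big(2w\|J(t)-J(g)\|-\tfrac\gamma2\big)_+\le\frac{2w^2}{\gamma}\|J(t)-J(g)\|^2.$$
The right side is at most $1$. The vector $J(t)$ consists of the first $d$ coordinates of the inversion of $(t,1)$ in the unit sphere of $\mathbb R^{d+1}$. Therefore
$$\|J(t)-J(g)\|^2\le\frac{\|t-g\|^2}{(1+\|t\|^2)(1+\|g\|^2)}.$$
Exponentiating gives $|V_x(t)-1-\|t\|^2|\le(4w^2/\gamma)\|t-g\|^2\le\|t-g\|^2/64$. Lemma 2.1 applies. □

## B Proofs of Section 3 (lower bounds)

### B.1 Proof of Theorem 3

Translate and rescale so that $W_f(y;k)$ contains the ball of radius $r=2$ around the origin. Let $s=k\varepsilon$, and let $\mu$ be the law of $M(y)$. For $\|v\|\le1$, choose $x_v$ within distance $k$ of $y$ with $f(x_v)=v$. The law $\mu_v$ of $M(x_v)$ satisfies $e^{-s}\mu\le\mu_v\le e^s\mu$.

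Let $K_b(z)=e^{-b\|z\|^2/2}$ and $G_x(b)=\mathbb EK_b(M(x)-f(x))$. The kernel $K_b$ is a mixture of indicators of centered balls. Unbiasedness and privacy therefore give
$$G_x(b)\ge\mathbb EK_b(M(x)-f(x'))\ge e^{-\varepsilon d_H(x,x')}G_{x'}(b).\tag{7}$$
In particular, for $\|v\|\le1$,
$$G_y(b)\le e^sG_{x_v}(b)\le e^{2s}\int K_b(t-v)\,d\mu(t).\tag{8}$$

Each such $v$ is interior to the range of $f$. So the smooth function $u\mapsto\int K_b(t-u)\,d\mu_v(t)$ has a local maximum at $v$, and its gradient vanishes there. For $\|v\|=1$, taking the inner product with $v$ gives
$$\int K_b(t-v)\,(1-\langle t,v\rangle)\,d\mu_v(t)=0.\tag{9}$$

Define $F(b)=\mathbb E_\theta\int K_b(t-\theta)\,d\mu(t)$. Set $\delta=1/100$, $\lambda=8s$ and $b_0=8\min\{\lambda,\lambda^2\}$.

**Lemma B.1.** *If $b_0\le b\le\delta d$, then $F(b)\le e^{-\delta d}F(b/2)$.*

**Proof** Suppose not. Give $(t,\theta)$ the law with density $K_b(t-\theta)/F(b)$ with respect to the product of $\mu$ and the uniform measure. Write $\tilde{\mathbb E}$ for expectation under this law, and let $X=\langle t,\theta\rangle$.

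Separate the positive and negative parts in (9), replace $\mu_v$ by $\mu$, and average over $v$. This gives $\tilde{\mathbb E}(1-X)_+\le e^{2s}\tilde{\mathbb E}(X-1)_+$, or equivalently
$$1-\tilde{\mathbb E}X\le(e^{2s}-1)\,\tilde{\mathbb E}(X-1)_+.\tag{10}$$

By assumption, $\tilde{\mathbb E}e^{b\|t-\theta\|^2/4}=F(b/2)/F(b)\le e^{\delta d}$. Since $\|t\|^2\le2\|t-\theta\|^2+2$ and $b\le\delta d$,
$$\tilde{\mathbb E}e^{b\|t\|^2/8}\le e^{2\delta d}.\tag{11}$$

Let $\Lambda_t(u)=\log\mathbb E_\theta e^{u\langle t,\theta\rangle}$ under the uniform law. For $Z$ uniform in the unit ball, the divergence theorem gives
$$\mathbb E_\theta[\langle t,\theta\rangle e^{u\langle t,\theta\rangle}]=\frac{u\|t\|^2}d\,\mathbb Ee^{u\langle t,Z\rangle}.$$
Spherical means of $e^{u\langle t,\cdot\rangle}$ increase with the radius, so $\Lambda_t'(u)\le u\|t\|^2/d$ for $u\ge0$.

Given $t$, the tilted law of $\theta$ has density proportional to $e^{bX}$. Hence
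$$\tilde{\mathbb E}[X\mid t]\le\frac{b\|t\|^2}d,\qquad\tilde{\mathbb E}[e^{\lambda X}\mid t]=e^{\Lambda_t(b+\lambda)-\Lambda_t(b)}\le e^{\zeta b\|t\|^2/8},$$
where $\zeta=(8\lambda+4\lambda^2/b)/d$.

The condition $b_0\le\delta d$ implies $\lambda\le d/16$. Also $4\lambda^2/b\le\max\{1,\lambda\}/2$. Thus $\zeta\le1$, and Jensen's inequality with (11) yields
$$\tilde{\mathbb E}X\le16\delta,\qquad\tilde{\mathbb E}e^{\lambda X}\le e^{2\delta d\zeta}\le e^{\delta(17\lambda+1)}.$$
Now use $(X-1)_+\le e^{\lambda(X-1)}/\lambda$ and $e^{2s}-1\le\frac\lambda4e^{\lambda/4}$ in (10). We obtain
$$0.84\le\tfrac14\exp\big(\tfrac\lambda4-\lambda+0.17\lambda+0.01\big)<0.26,$$
a contradiction. □

Iterating Lemma B.1 and using $F\le1$ gives $F(b)\le(b_0/b)^{\delta d}$ for $b_0\le b\le\delta d$. Averaging (8) over the unit sphere and over the unit ball, respectively, we get
$$G_y(b)\le e^{2s}\Big(\frac{b_0}b\Big)^{d/100}\quad(b_0\le b\le\delta d),\qquad G_y(b)\le e^{2s}\Big(\frac{2d}b\Big)^{d/2}\quad(b>0).$$
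The second bound uses $\int K_b=(2\pi/b)^{d/2}$ and the fact that the unit ball has volume at least $(\pi/d)^{d/2}$. Because $G_y\le1$, the exponent in either bound may be decreased.

We claim that for all $b>0$,
$$G_y(b)\le e^{2s}(200\,b_0/b)^{d/200}.\tag{12}$$
This is trivial if $b\le b_0$. It follows from the first bound if $b_0\le b\le\delta d$, and from the second if $b_0>\delta d$. If $b_0\le\delta d<b$, take the geometric mean of
$$G_y(b)\le G_y(\delta d)\le e^{2s}(100b_0/d)^{d/100}\quad\text{and}\quad G_y(b)\le e^{2s}(2d/b)^{d/100}.$$

Let $\alpha$ be any number larger than the risk at $x$. Markov's inequality gives $G_x(b)\ge\frac12e^{-2b\alpha^2}$. Take $b=d/\alpha^2$ and apply (7) and (12):
$$\tfrac12e^{-2d}\le e^{\varepsilon d_H(x,y)+2s}\,(200\,b_0\alpha^2/d)^{d/200}.$$
Since $b_0\le512\min\{s,s^2\}$, rearranging proves the first claim.

For the second claim, set $r=\kappa\,\omega_f(y;k)$. Taking $k=1$ and the supremum over $y$ gives the term with $S^{\beta'}$, since $\beta'\le200$. Taking the supremum over both $y$ and $k$ gives the term with $H^{\beta'}$. □

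### B.2 Proof of Theorem 4

Write $z_x=\sum_ix_i$. The map $\phi$ is $1$-Lipschitz and takes values in the ball of radius $\sqrt d$. Hence $\omega_{f_\star}(x;k)\le2\min\{k,\sqrt d\}$.

**Part (a).** We may assume $k\le n$. Choose $y$ within distance $k$ of $x$ with $\|f_\star(y)-f_\star(x)\|\ge\omega_{f_\star}(x;k)/2$. Choose $k$ entries that include those where $x$ and $y$ differ. As these entries vary, the sum ranges over a ball $B$ of radius $k$ containing $z_x$ and $z_y$. It suffices to show that $\phi(B)$ contains a ball of radius $\operatorname{diam}\phi(B)/72$.

If $B$ misses the sphere of radius $\sqrt d$, then $\phi(B)$ is itself a ball. Otherwise let $\rho=\min\{k,\sqrt d\}$, so that $\operatorname{diam}\phi(B)\le2\rho$. The ball $B$ contains a ball of radius $\rho$ that meets the sphere. Let its center have norm $u$.

If $u+\rho/2\le\sqrt d$, then $\phi$ fixes the concentric ball of radius $\rho/2$. Otherwise, move the center radially outward by $3\rho/4$ and take radius $\rho/4$. All points of this smaller ball have norms in $[\sqrt d,3\sqrt d]$. Its image under inversion is a ball of radius at least $\rho/36$.

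**Part (b).** Fix $x^0$, put $j=d_H(x,x^0)$, and apply Proposition 2.1 with
$$\tau(x)=C_2\big(\sqrt{d\log(N+j)}/\varepsilon+d^{3/4}/\sqrt\varepsilon\big).$$
Condition (T1) holds as in Section A.3. Condition (T2) follows from $\omega_{f_\star}(x;k)\le2\min\{k,d^{1/4}\sqrt k\}$.

For (T3), write $\phi(z)=\chi(z)z$ with $0<\chi\le1$. For $y\in[x^0,x]$ at distance $k$ from $x$,
$$f_\star(y)-f_\star(x)=\chi(z_y)(z_y-z_x)+(\chi(z_y)-\chi(z_x))\,z_x.$$
The vector $z_y-z_x$ is a sum of $k$ of the $j$ nonzero vectors $x_i^0-x_i$, each of norm at most $2$. The last term is parallel to $z_x$, and has norm at most $4k$ by the triangle inequality.

Suppose that $|\langle\theta,v\rangle|\le\frac16a\beta\tau(x)\|v\|$ for each of these $j$ vectors and for $v=z_x$. Then the inequality in (T3) holds for all $y$ at once. By (F1), this supposition fails with probability at most $4(j+1)(N+j)^{-cC_2^2}\le\eta$. Evaluating the risk at $x=x^0$ proves (b).

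**Part (c).** Let $M$ be unbiased and $\varepsilon$-DP. Let $\alpha$ be the supremum of its risk, which we may assume is finite. Take $n\ge\sqrt d$, so that the range of $f_\star$ is the ball of radius $\sqrt d$.

*Step 1: the mean is correct.* Suppose $v=f_\star(x)$ is interior to the range. For $u$ near $v$ and any $T>0$, unbiasedness gives
$$\mathbb E\big[\min\{\|M(x)-u\|,T\}^2-\min\{\|M(x)-v\|,T\}^2\big]\ge0.$$
Since $M(x)$ is integrable, dominated convergence as $T\to\infty$ gives $\|u-v\|^2\ge2\langle\mathbb EM(x)-v,u-v\rangle$. This holds for all $u$ near $v$, so $\mathbb EM(x)=v$.

*Step 2: averaging over datasets with the same sum.* Let $\mathcal P$ be a finite $\frac14$-net of the sphere of radius $\sqrt d/2$, and let $\pi$ map each point of the sphere to a nearest net point. Define the metric $D(u,u')=\lceil\|u-u'\|\rceil$.

List the vectors $(u'-u)/D(u,u')$, for distinct $u,u'\in\mathcal P\cup\{0\}$, as $w_1,\dots,w_m\in\mathcal X$. Encode $\mathbf a\in\mathbb Z^m$ as a dataset $x(\mathbf a)$ with $m$ blocks. Block $i$ holds $|\mathbf a_i|$ copies of $\operatorname{sign}(\mathbf a_i)w_i$ followed by zeros. The entries of $x(\mathbf a)$ sum to $\Gamma\mathbf a:=\sum_i\mathbf a_iw_i$, and $d_H(x(\mathbf a),x(\mathbf a'))\le\|\mathbf a-\mathbf a'\|_1$. We will use finitely many $\mathbf a$, chosen in terms of $d$ and $\varepsilon$ only, and we take $n$ large enough to encode them all.

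For $u\in\mathcal P$, choose $\mathbf a_u$ with $\Gamma\mathbf a_u=u$. For each pair $u,u'\in\mathcal P$, there is $\mathbf z_{uu'}\in\ker\Gamma$ with
$$\|\mathbf a_u-(\mathbf a_{u'}+\mathbf z_{uu'})\|_1\le D(u,u').$$
Let $\delta=\varepsilon/(\sqrt d\,|\mathcal P|)$. The kernel is a lattice in $\mathbb Z^m$. If $\mathcal F$ is a large enough box in a basis of this lattice, each translation by $\mathbf z_{uu'}$ moves at most a $\delta$ fraction of $\mathcal F$ outside $\mathcal F$.

Fix a measure $\nu$ dominating the finitely many output laws involved. Let $p_u$ be the average, over $\mathbf z\in\mathcal F$, of the $\nu$-density of $M(x(\mathbf a_u+\mathbf z))$. By Step 1, $p_u$ has mean $u$. Its first absolute moment is at most $\bar\alpha:=\alpha+\sqrt d$.

Matching $\mathbf z$ with $\mathbf z+\mathbf z_{uu'}$ and using group privacy gives $p_u\le e^{\varepsilon D(u,u')}p_{u'}+e_{uu'}$. Here $e_{uu'}\ge0$ collects the unmatched terms, so $\int\|t\|e_{uu'}\,d\nu\le\delta\bar\alpha$. Define $\tilde p_u=\max_{u'}e^{-\varepsilon D(u,u')}p_{u'}$. Then
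$$p_u\le\tilde p_u\le e^{\varepsilon D(u,u')}\tilde p_{u'},\qquad\int\|t\|(\tilde p_u-p_u)\,d\nu\le\frac{\varepsilon\bar\alpha}{\sqrt d}.\tag{13}$$

*Step 3: concentration.* Let $Z=\frac{\sqrt d}2\theta$. Fix $t$ and put $g(z)=\tilde p_{\pi(z)}(t)$. By (13), either $g\equiv0$ or
$$|\log g(z)-\log g(z')|\le\varepsilon(\|z-z'\|+2).$$
In the latter case, $\log g$ is within $2\varepsilon$ of the $\varepsilon$-Lipschitz function $z\mapsto\inf_{z'}\{\log g(z')+\varepsilon\|z-z'\|\}$. By (F1), $\log g(Z)$ has subgaussian deviations of scale $O(\varepsilon)$. As $\varepsilon\le1$, this implies $\operatorname{Var}(g(Z))^{1/2}\le C\varepsilon\,\mathbb Eg(Z)$.

The vector $Z$ has mean zero and covariance $I/4$. Cauchy–Schwarz therefore gives $\|\mathbb E[Zg(Z)]\|\le C\varepsilon\,\mathbb Eg(Z)$. Combining this with (13),
$$\begin{aligned}\frac d8\le\mathbb E\langle Z,\pi(Z)\rangle&=\int\big\langle t,\mathbb E[Z\,p_{\pi(Z)}(t)]\big\rangle\,d\nu(t)\\&\le C\varepsilon\int\|t\|\,\mathbb E\tilde p_{\pi(Z)}(t)\,d\nu(t)+\frac{\varepsilon\bar\alpha}2\le C\varepsilon\bar\alpha.\end{aligned}$$

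Finally, Theorem 3 at the all-zero dataset with $k=1$ gives $\alpha\ge c\sqrt d$. Hence $\bar\alpha\le C\alpha$, and $\alpha\ge c\,d/\varepsilon$. □

## C Proof of Proposition 4.1

For the lower bound, $W_f(x;n)$ is the unit ball. Apply Theorem 3 with $y=x$ and $k=n$, noting that $1\le n\varepsilon\le d$.

For the upper bound, fix any $x^0$ and apply Proposition 2.1 with the constant function $\tau=C_2\sqrt{d/(n\varepsilon)}$. Condition (T1) is immediate. Since $n\varepsilon\ge L$, we also have $\tau\ge C_2\sqrt{dL}/(n\varepsilon)$. Condition (T2) then follows from $\|f(y)-f(x)\|\le2k/n\le2\sqrt{k/n}$.

For (T3), it suffices that $|\langle\theta,x_i^0-x_i\rangle|\le a\beta n\tau$ for every $i$. By (F1), this fails with probability at most $4nN^{-cC_2^2}$. Since $n\le d/\varepsilon\le N$, this is at most $\eta$ for large $C_2$. □
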